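\documentclass[11pt]{article}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Stop}{\mathsf{stop}}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
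\numberwithin{table}{section}

\title{On Fast Rates for Private Online Convex Optimization:\\ Optimal Adaptation to Growth in $\ell_1$-Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The private online Frank--Wolfe algorithm of Han et al.\ (2022) reads one sample and releases one parameter at each time $t$. In $\ell_1$-geometry it has a fast rate $\tilde O(1/(\eps^2t))$ in which the dimension $d$ appears only through $\log d$. The hypotheses of that result, however, force the condition number to be at least $d$. We ask which fast rates are attainable when the dimension is arbitrarily large. For smooth losses on the $\ell_1$ ball whose excess risk grows like the $r$-th power of the distance to the minimizer, $r\ge2$, we show that the optimal $(\eps,\delta)$-private excess risk is, up to logarithmic factors,
\[
t^{-\frac{r}{2r-2}}+\min\Big\{(\eps t)^{-\frac{2r}{3r-4}},\ \big(\sqrt d/(\eps t)\big)^{\frac r{r-1}}\Big\}.
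\]
We also determine the dependence on the growth constant, and the optimal rate under pure privacy. A single linear-time algorithm attains these rates at every time step without knowing the growth, while the lower bounds hold even offline. The algorithm needs growth only on a restricted set of directions, so it also adapts to sparse and weakly sparse minimizers anywhere in the ball. Without growth it matches the optimal offline rate, closing a gap that Han et al.\ attributed to the online setting.
\end{abstract}

\section{Introduction}

In differentially private stochastic convex optimization (DP-SCO), one minimizes a population loss $F(\theta)=\E_{x\sim P}f(\theta,x)$ over a convex set $\cC\subset\R^d$ from independent samples, while protecting each sample. The cost of privacy usually grows polynomially with $d$. Smooth losses on the $\ell_1$ ball are a well-known exception. There a Frank--Wolfe step only has to select one of $2d$ vertices, and the optimal excess risk in high dimension is $\tilde O(n^{-1/2}+(\eps n)^{-2/3})$ \citep{TTZ,AFKT}.

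\citet{Han} study this problem with \emph{streaming data} and \emph{continual release}: samples are processed one at a time, and a parameter is published at every step. For $\ell_1$-geometry they prove the rate $\tilde O(1/(\eps\sqrt t))$ for convex losses. They improve it to $\tilde O(1/(\eps^2t))$ when $F$ is strongly convex in the $\ell_1$ norm and has an interior minimizer.

The second bound looks nearly free of the dimension. However, a function that is $\beta$-smooth and $\mu$-strongly convex in $\ell_1$ has $\beta/\mu\ge d$. Once the minimizer is interior, the same obstruction applies to mere quadratic growth (Proposition~\ref{prop-obstruction}). The bound is therefore informative only for $t\gtrsim d/\eps^2$. This leads to our question.
\begin{quote}
\emph{Which fast rates can a private online algorithm attain on the $\ell_1$ ball when $d$ is much larger than both the condition number and the sample size?}
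\end{quote}
We answer it for every growth exponent $r\ge2$, and for every dimension. Table~\ref{tbl} compares the answer with earlier results.

\begin{table}[t]
\centering
\caption{Excess risk of $(\eps,\delta)$-DP algorithms for smooth losses in $\ell_1$-geometry. The Lipschitz and smoothness constants are of order one, $\kappa\ge1$ is the condition number $\beta/\mu$, and logarithms are omitted. The bound marked $\dagger$ concerns unconstrained empirical risk.}
\label{tbl}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllc}
\toprule
Loss & Result & Rate & Batch size one\\
\midrule
Convex & \citet{AFKT} & $n^{-1/2}+(\eps n)^{-2/3}$ & no\\
 & \citet{Han}, Thm.~3.5 & $1/(\eps\sqrt t)$ & yes\\
 & Theorem~\ref{thm-growth} & $t^{-1/2}+(\eps t)^{-2/3}$ & yes\\
\midrule
Strongly convex & \citet{AFKT} & $\kappa/n+\kappa(\eps n)^{-4/3}$ & no\\
(forces $d\le\kappa$) & \citet{Han}, Thm.~3.6 & $\kappa/(\eps^2t)$ & yes\\
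 & \citet{Mangold} & $\kappa^2/(\eps n)^2\ {}^\dagger$ & no\\
\midrule
Growth, $r=2$, any $d$ & Theorems~\ref{thm-growth} and~\ref{thm-lower} & $\kappa/t+\kappa\min\{d,\kappa\}/(\eps t)^2$ & yes\\
Growth, $r>2$, fixed $\mu$ & Theorems~\ref{thm-growth} and~\ref{thm-lower} & $t^{-\frac r{2r-2}}+\min\{(\eps t)^{-\frac{2r}{3r-4}},(\frac{\sqrt d}{\eps t})^{\frac r{r-1}}\}$ & yes\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Our Contributions}

\paragraph{The optimal rates.}
Let the loss be $L$-Lipschitz and $\beta$-smooth on the unit $\ell_1$ ball, and suppose that $F(\theta)-F(\theta^*)\ge\mu\norm{\theta-\theta^*}_1^r$. For a target excess risk $\tau$, put $\varrho=\min\{1,(\tau/\mu)^{1/r}\}$. We show that the number of samples needed is
\begin{equation}\label{eq-main}
\tilde\Theta\bigg(\frac{L^2\varrho^2}{\tau^2}+\frac{L\varrho}{\eps\tau}\min\Big\{d,\ 1+\frac{\beta\varrho^2}{\tau}\Big\}^{\omega}\bigg),
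\qquad
\omega=\begin{cases}1/2,&\delta>0,\\ 1,&\delta=0.\end{cases}
\end{equation}
The upper bound holds for all parameters, with $L+\beta$ in place of $L$. The lower bound holds when $\beta\le L$, $\delta\le1/(8n)$, and $\mu,\tau$ are at most a small multiple of $\beta$. The case $\mu=0$ is plain convexity.

Thus $\beta\varrho^2/\tau$ acts as an effective dimension. For $r=2$ it is the condition number. For $r>2$ it grows as the target shrinks, which produces the exponent $2r/(3r-4)$. The usual restart reduction from the convex case would suggest the smaller exponent $2r/(3r-3)$.

\paragraph{One online algorithm for all cases.}
Our algorithm uses the recursive gradient of \citet{Han}, but consults it only $O(\sqrt t)$ times in the first $t$ steps. Each consultation is a private selection in a pairwise Frank--Wolfe method with a decreasing $\ell_1$ penalty. The algorithm is not given $\mu$, $r$ or $\tau$. Its guarantee is stated in terms of a modulus of the individual function $F$ (Theorem~\ref{thm-instance}), and the upper bound in \eqref{eq-main} is a special case. In particular, streaming, continual release and adaptation together cost only logarithmic factors.

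\paragraph{Interior minimizers.}
Because of the penalty, growth is needed only in the directions that appear in the compatibility condition for the Lasso. This avoids the obstruction above. For example, suppose that $F$ is strongly convex in $\ell_2$ and that $\theta^*$ lies in an $\ell_q$ ball with $0\le q<1$. Then the same algorithm attains
\[
\tilde O\big(t^{-(1-q/2)}+(\eps t)^{-2(2-q)/(2+q)}\big)
\]
wherever $\theta^*$ lies in $\cC$, without knowing $q$ or the sparsity.

\subsection{Other Related Work}

\textbf{Fast Rates in Private Optimization:}
\citet{ALD} determine the optimal rates under growth in Euclidean geometry, where the privacy term is $(\sqrt d/(\eps n))^{r/(r-1)}$; see also \citet{Su}. In $\ell_1$-geometry, the closest result is the greedy coordinate method of \citet{Mangold}. It reaches $\kappa^2/(\eps n)^2$ by making about $\kappa$ private selections, and we use the same principle of counting selections. That bound is for unconstrained empirical risk. It uses full gradients and an iteration count tuned to $\kappa$, and it assumes $\ell_1$ strong convexity, so that $d\le\kappa$. Their result for sparse minimizers assumes that the iterates stay sparse. To our knowledge, the optimal rates under $\ell_1$ growth in high dimension were not known, even offline.

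\textbf{Sparse Estimation:}
The non-private rates over $\ell_q$ balls are due to \citet{RWY}, and \citet{ANW} give a stochastic algorithm for sparse problems. The private rate $\tilde O(s/n+s^2/(\eps n)^2)$ for $s$-sparse linear regression is due to \citet{CWZ}. \citet{GuCai} study adaptive private support recovery. Our exactly sparse corollary recovers the known rate for general smooth losses in the online model.

\textbf{Algorithmic Ingredients:}
Recursive gradients were used in online Frank--Wolfe by \citet{Xie}. Their small sensitivity is exploited by \citet{BGN}, \citet{Han} and \citet{ZTC}. Moving a prescribed mass from the worst active vertices to the best vertex is the local oracle of \citet{GH}, and charging deletions to insertions is standard for away steps \citep{LJ}. Halving a progress threshold appears in \citet{BPZ}, and decreasing an $\ell_1$ penalty geometrically appears in \citet{XZ}. Our lower bounds use fingerprinting \citep{BUV,CWZ} and packing \citep{HT}.

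\section{Preliminaries}\label{sec-prelim}

\paragraph{Notations.}
We write $\norm\cdot$ for the $\ell_1$ norm and take $\cC=\{\theta\in\R^d:\norm\theta\le1\}$. Other radii follow by rescaling. The horizon is $n$ and the failure probability is $\alpha\in(0,1)$. The symbol $\tilde O$ hides powers of $\log(dn/\alpha)$ and, when $\delta>0$, of $\log(1/\delta)$.

\subsection{SCO with Streaming Data}

At each time $t\le n$ the algorithm releases $\theta_t\in\cC$ and reads a new independent sample $x_t\sim P$. Fix a minimizer $\theta^*$ of $F$ on $\cC$, and let $h(\theta)=F(\theta)-F(\theta^*)$.

\begin{assumption}[Lipschitz and Smooth]\label{as-basic}
The population loss $F$ is convex. There are $L,\beta>0$ such that, for all $x$ and all $\theta,\theta'\in\cC$,
\[
\norm{\nabla f(\theta,x)}_\infty\le L,\qquad \norm{\nabla f(\theta,x)-\nabla f(\theta',x)}_\infty\le\beta\norm{\theta-\theta'}.
\]
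\end{assumption}

This assumption is in force throughout, and we put $\Lambda=L+\beta$. The next observation explains why the usual curvature assumptions are unsuitable in high dimension. For strong convexity, obstructions of this kind are known \citep{dAGJ}.

\begin{proposition}\label{prop-obstruction}
Let $\mu>0$. If $F$ is $\mu$-strongly convex on $\cC$ in the $\ell_1$ norm, then $d\le\beta/\mu$. If $\theta^*$ is interior and $h(\theta)\ge\mu\norm{\theta-\theta^*}^2$ near $\theta^*$, then $d\le\beta/(2\mu)$.
\end{proposition}

The bound in Theorem~3.6 of \citet{Han} is at least of order $\Lambda^2/(\mu\eps^2t)$. By the proposition this is at least $\Lambda d/(\eps^2t)$, whereas $h\le2L$ always. We work with the following weaker condition.

\begin{assumption}[Restricted Growth]\label{as-growth}
There are $\mu\ge0$ and $r\ge2$ such that $h(\theta)\ge\mu\norm{\theta-\theta^*}^r$ for every $\theta\in\cC$ with
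\begin{equation}\label{eq-cone}
\norm\theta\le\norm{\theta^*}+\tfrac12\norm{\theta-\theta^*}.
\end{equation}
\end{assumption}

If $\theta^*$ is on the boundary, then \eqref{eq-cone} is automatic and this is ordinary growth. For $r=2$ it is a form of the compatibility condition \citep{vdGB}. Every exponent $r\ge2$ arises from sparsity, with constants that do not involve $d$.

\begin{proposition}\label{prop-sparse}
Suppose that $h(\theta)\ge\nu\norm{\theta-\theta^*}_2^2$ on $\cC$ and that $\sum_{i:\theta_i^*\ne0}|\theta^*_i|^q\le s$, where $\nu,s>0$ and $0\le q<1$. Then Assumption~\ref{as-growth} holds with
\[
r=\frac{2-q}{1-q},\qquad \mu=\nu\,4^{-r}s^{-1/(1-q)}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app-prelim}.

\subsection{Differential Privacy}

\begin{definition}[$(\eps,\delta)$-DP under Continual Release]
An algorithm is $(\eps,\delta)$-DP if, for any two streams that differ in one sample, the laws $Q,Q'$ of the entire output $(\theta_1,\dots,\theta_n)$ satisfy $Q(E)\le e^\eps Q'(E)+\delta$ for all events $E$.
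\end{definition}

We assume $0<\eps\le1$ and $0\le\delta<1$, and define $\omega$ as in \eqref{eq-main}. We use three standard facts.

\begin{lemma}[\citealp{DR,BS}]\label{lem-dp}
Let $\eps'>0$.
\begin{enumerate}
\item[(i)] Adding Laplace noise of scale $\Delta/\eps'$ to a scalar of sensitivity $\Delta$ is $(\eps',0)$-DP.
\item[(ii)] Given $J$ scores of sensitivity $\Delta$, sampling an index with probability proportional to $\exp(\eps'\cdot\mathrm{score}/(2\Delta))$ is $(\eps',0)$-DP. The sampled score is within $2\Delta y/\eps'$ of the maximum with probability at least $1-Je^{-y}$.
\item[(iii)] If $|\ln(dQ/dQ')|\le\eps'$, then $\E_Q(dQ/dQ')^\xi\le\exp(\xi(\xi+1)\eps'^2/2)$ for all $\xi>0$.
\end{enumerate}
\end{lemma}

\section{DP Online Pairwise Frank--Wolfe Algorithm}\label{sec-alg}

We use the following parameters, whose numerical constants have not been optimized:
\[
V=600,\qquad B=L+V\beta,\qquad \ell=2\log_2(4dn/\alpha),\qquad \lambda_j=2^{-j}\Lambda,
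\]
\[
\bar\eps=\begin{cases}\eps/(4\sqrt{\ell\ln(e/\delta)}),&\delta>0,\\ \eps/(2\ell),&\delta=0,\end{cases}
\qquad\quad
\eps_k=\frac{\bar\eps}{\min\{k,d\}^{\omega}}\quad(k\ge1\text{ real}).
\]

\subsection{Private Selection from the Recursive Gradient}

The iterates will always obey the speed limit $\norm{\theta_{t+1}-\theta_t}\le V/t$. Up to a shift of index, the recursive gradient of \citet{Han} is
\begin{equation}\label{eq-recursive}
\bar g_t=\frac1t\sum_{i=1}^tg_i,\qquad g_i=i\nabla f(\theta_i,x_i)-(i-1)\nabla f(\theta_{i-1},x_i).
\end{equation}
Smoothness and the speed limit give $\norm{g_i}_\infty\le B$ for every data stream.

We also keep a tree-based estimate $\tilde g_t$ \citep{DNPR,CSS}. Let $I_t=\{t-2^v+1,\dots,t\}$, where $2^v$ is the largest power of two dividing $t$. At time $t$ we form $\sum_{i\in I_t}g_i$ and add independent Laplace noise of scale $2B/\eps_d$ to each coordinate. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into at most $\ell$ such blocks, and $t\tilde g_t$ is the sum of their noisy values. Each index lies in at most $\ell$ blocks.

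Along a given path, $\bar g_t$ has sensitivity $O(B/t)$. Hence a selection of fixed accuracy costs less privacy the later it is made. We allot the budget $\eps_k$ to the $k$-th selection and delay that selection until this budget suffices. For accuracy $\lambda/16$, the waiting threshold is
\begin{equation}\label{eq-W}
W(k,\lambda)=\max\Big\{\ell\Big(\frac{256B}\lambda\Big)^2,\ \frac{256B\ell^2}{\eps_k\lambda}\Big\}.
\end{equation}

The algorithm accesses the stream through two routines.
\begin{itemize}
\item \textsc{Step}$(y)$ halts the algorithm if $t=n$. Otherwise it increases $t$ by one, releases $\theta_t=y$, reads $x_t$, and updates $\bar g_t$ and $\tilde g_t$.
\item \textsc{Select} receives a level $\lambda$ and at most $2d+1$ candidates $(z,v)\in\R^d\times\R$ with $\norm z\le2$. The \emph{score} of a candidate is $\ip{\nabla F(\theta_t)}z+v$. The routine increases a global counter $k$ by one, and calls \textsc{Step}$(\theta_t)$ while $t<W(k,\lambda)$. If $k\le d$, it then samples a candidate with probability proportional to
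\[
\exp\big(\eps_kt\,(\ip{\bar g_t}z+v)/(8B)\big).
\]
If $k>d$, it returns the first maximizer of $\ip{\tilde g_t}z+v$.
\end{itemize}

\subsection{The Algorithm and Its Guarantees}

Let $\cA=\{0,\pm e_1,\dots,\pm e_d\}$ be the set of atoms. A probability vector $w$ on $\cA$ represents the point $\theta(w)=\sum_aw_aa$. An atom $a$ is \emph{active} if $w_a>0$. At penalty level $\lambda$, its cost is
\[
c_\lambda(a;\theta)=\ip{\nabla F(\theta)}a+\lambda\norm a.
\]

\begin{algorithm}[ht]
\caption{Private Online Pairwise Frank--Wolfe}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\eps,\delta,\alpha,n,L,\beta$.
\STATE Set $k=0$, $t=1$, $\theta_0=\theta_1=0$, and let $w$ be the unit mass at $0$. Release $\theta_1$ and process $x_1$.
\FOR{stage $j=1,2,\dots$}
\STATE Set $\lambda=\lambda_j$ and $m=\lambda/(32\beta)$.
\REPEAT
\STATE \textsc{Select} $b\in\cA$, with scores $-c_\lambda(b;\theta_t)$. Set $u=0$.\label{line-first}
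\REPEAT
\STATE \textsc{Select} $a$ from the active atoms other than $b$, with scores $c_\lambda(a;\theta_t)-c_\lambda(b;\theta_t)$, together with the symbol $\Stop$, with score $\lambda/4$.\label{line-away}
\STATE If $a\ne\Stop$, move mass $\min\{w_a,m-u\}$ from $a$ to $b$, and add this amount to $u$.
\UNTIL{$a=\Stop$ or $u=m$}
\REPEAT
\STATE \textsc{Step} along the segment toward $\theta(w)$, by the distance $\min\{V/t,\norm{\theta(w)-\theta_t}\}$.
\UNTIL{$\theta_t=\theta(w)$}
\UNTIL{$a=\Stop$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{round} of Algorithm~\ref{alg} starts at line~\ref{line-first}. It chooses a cheap atom $b$, moves mass at most $m$ to it from expensive atoms, and then lets the released iterate travel to the new point. A stage ends when no active atom is much more expensive than $b$.

Two features control the cost. First, $b$ is held fixed during a round, so a round activates at most one atom. The number of selections is therefore proportional to the number of rounds. Second, mass moves only along a slope of order $\lambda$, and the total possible decrease in a stage is $O(\lambda)$. Each stage therefore has bounded path length, and the speed limit delays it by only a constant factor.

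\begin{theorem}[Privacy Guarantee]\label{thm-privacy}
Algorithm~\ref{alg} is $(\eps,\delta)$-DP under continual release.
\end{theorem}

\begin{proposition}[Accuracy of Selections]\label{prop-select}
There is an event $\cE$ of probability at least $1-\alpha$ on which every completed call of \textsc{Select} at level $\lambda$ returns a candidate whose score is within $\lambda/16$ of the maximum.
\end{proposition}

The convergence guarantee is expressed through the sets
\[
\cS(\lambda)=\Big\{\theta\in\cC:\ h(\theta)\le\lambda\big(\norm{\theta^*}-\norm\theta+\tfrac12\norm{\theta-\theta^*}\big)\Big\},
\qquad R(\lambda)=\max_{\theta\in\cS(\lambda)}\norm{\theta-\theta^*}.
\]
Since $h\ge0$, every point of $\cS(\lambda)$ satisfies \eqref{eq-cone}, and $\cS(\lambda)$ increases with $\lambda$. Thus $R$ is nondecreasing, and $R\le2$. Put $T_0=1$ and, for $j\ge1$,
\[
N_j=1+1536\,\frac{\beta R(\lambda_{j-1})}{\lambda_{j-1}},\qquad K_j=4\sum_{i=1}^jN_i,\qquad T_j=2W(K_j,\lambda_j).
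\]

\begin{theorem}[Instance-Dependent Convergence Guarantee]\label{thm-instance}
On $\cE$, for every $j\ge0$ and every $t$ with $T_j\le t\le n$,
\[
h(\theta_t)\le3\lambda_jR(\lambda_j)\qquad\text{and}\qquad\norm{\theta_t-\theta^*}\le4R(\lambda_j).
\]
Moreover, on $\cE$ at most $\sqrt t$ selections are completed by time $t$.
\end{theorem}

The algorithm uses two gradients per sample and stores $O(d\log n)$ numbers. A selection takes $O(d)$ operations, so on $\cE$ the remaining computation is $\tilde O(nd)$.

\begin{theorem}[Convergence Guarantee under Growth]\label{thm-growth}
Suppose that Assumption~\ref{as-growth} holds. For $\tau>0$ let $\varrho=\min\{1,(\tau/\mu)^{1/r}\}$, with $\varrho=1$ if $\mu=0$. There is a universal constant $C$ such that on $\cE$, simultaneously for all $\tau>0$, we have $h(\theta_t)\le\tau$ whenever
\begin{equation}\label{eq-upper}
n\ \ge\ t\ \ge\ C\bigg(\ell\,\frac{\Lambda^2\varrho^2}{\tau^2}+\ell^{2+\omega}\,\frac{\Lambda\varrho}{\bar\eps\tau}\min\Big\{d,\ 1+\frac{\beta\varrho^2}\tau\Big\}^\omega\bigg).
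\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app-upper}.

\subsection*{Discussions about the Rates}

Solving \eqref{eq-upper} for $\tau$ gives bounds that hold for all $t\le n$. For $\delta>0$ and $\mu=0$,
\begin{equation}\label{eq-convex}
h(\theta_t)=\tilde O\bigg(\frac\Lambda{\sqrt t}+\frac{\Lambda}{\eps t}+\Big(\frac{\beta\Lambda^2}{\eps^2t^2}\Big)^{1/3}\bigg).
\end{equation}
This is the offline rate of \citet{AFKT}, obtained here without storing or shuffling samples. For $r=2$, $\mu>0$, and either kind of privacy,
\begin{equation}\label{eq-quadratic}
h(\theta_t)=\tilde O\bigg(\frac{\Lambda^2}\mu\Big(\frac1t+\frac{\min\{d,1+\beta/\mu\}^{2\omega}}{\eps^2t^2}\Big)\bigg).
\end{equation}
For general $r$, with $L,\beta,\mu>0$ fixed,
\begin{align}
\delta>0:&\qquad h(\theta_t)=\tilde O\Big(t^{-\frac r{2r-2}}+\min\Big\{(\eps t)^{-\frac{2r}{3r-4}},\ \big(\sqrt d/(\eps t)\big)^{\frac r{r-1}}\Big\}\Big),\label{eq-approx}\\
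\delta=0:&\qquad h(\theta_t)=\tilde O\Big(t^{-\frac r{2r-2}}+\min\Big\{(\eps t)^{-\frac{r}{2r-3}},\ \big(d/(\eps t)\big)^{\frac r{r-1}}\Big\}\Big).
\end{align}
Substituting Proposition~\ref{prop-sparse} into \eqref{eq-quadratic} and \eqref{eq-approx} gives the following.

\begin{corollary}[Sparse Minimizers]\label{cor-sparse}
Let $\delta>0$ and assume the hypotheses of Proposition~\ref{prop-sparse}. On $\cE$, for all $t\le n$,
\begin{align*}
q=0:&\qquad h(\theta_t)=\tilde O\Big(\frac{\Lambda^2s}\nu\Big(\frac1t+\frac{1+\beta s/\nu}{\eps^2t^2}\Big)\Big),\\
0<q<1:&\qquad h(\theta_t)=\tilde O\big(t^{-(1-q/2)}+(\eps t)^{-2(2-q)/(2+q)}\big).
\end{align*}
In the second line $L,\beta,\nu,s,q$ are treated as constants.
\end{corollary}

\subsection{Conversion to Regret Bounds}

Let $\mathrm{Reg}(n)=\sum_{t\le n}h(\theta_t)$.

\begin{corollary}
On $\cE$, if $\delta>0$, then $\mathrm{Reg}(n)=\tilde O\big(\Lambda\sqrt n+\Lambda/\eps+(\beta\Lambda^2n/\eps^2)^{1/3}\big)$. Under Assumption~\ref{as-growth} with $r=2$ and $\mu>0$, for either kind of privacy,
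\[
\mathrm{Reg}(n)=\tilde O\Big(\frac{\Lambda^2}\mu+\frac\Lambda\eps\min\{d,1+\beta/\mu\}^\omega\Big).
\]
\end{corollary}

\begin{proof}
For the first claim, sum \eqref{eq-convex}. For the second, note that
\[
\mathrm{Reg}(n)\le2L+\int_{2L/n}^{2L}\#\{t\le n:h(\theta_t)>\tau\}\,d\tau.
\]
By \eqref{eq-upper} and $\varrho^2\le\min\{1,\tau/\mu\}$, the integrand is at most $1/\tau$ times the claimed bound.
\end{proof}

The corresponding bounds of \citet{Han} are $\tilde O(\Lambda\sqrt n/\eps)$ and, at best, $\tilde O(\Lambda^2/(\mu\eps^2))$.

\section{Lower Bounds}\label{sec-lower}

The lower bound allows offline algorithms with unlimited computation, which know all parameters and output a single point of $\cC$. Its instances satisfy growth on the whole ball.

\begin{theorem}[Lower Bound]\label{thm-lower}
For every $r\ge2$ there is $c=c(r)>0$ with the following property. Let $d\ge2$, $0<\beta\le L$, $0\le\mu\le c\beta$ and $0<\tau\le c\beta$, and define $\varrho$ as in Theorem~\ref{thm-growth}. There are a convex loss satisfying Assumption~\ref{as-basic} and a family of distributions, each satisfying $h(\theta)\ge\mu\norm{\theta-\theta^*}^r$ on all of $\cC$, for which the following holds. If an $(\eps,\delta)$-DP algorithm with $n$ samples and $\delta\le1/(8n)$ has $\E h(\hat\theta)\le\tau$ on every member of the family, then
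\[
n\ \ge\ c\bigg(\frac{L^2\varrho^2}{\tau^2}+\frac{L\varrho}{\eps\tau}\min\Big\{d,\ 1+\frac{\beta\varrho^2}\tau\Big\}^\omega\bigg).
\]
\end{theorem}

In this range $\Lambda\le2L$, and Theorem~\ref{thm-growth} with $\alpha=\tau/(2L)$ gives expected excess risk at most $2\tau$. Together the two theorems prove \eqref{eq-main}.

The proof places a mean estimation problem of dimension about $\min\{d,\beta\varrho^2/\tau\}$ in a face of $\cC$, within distance $O(\varrho)$ of a vertex. Two terms that do not depend on the data supply the growth away from that region. We need the standard lower bounds for mean estimation in a form that applies to small means.

\begin{lemma}\label{lem-mean}
Let $k\ge1$, $0<\eta\le1/2$ and $\delta\le1/(8n)$. Suppose that an $(\eps,\delta)$-DP estimator with $n$ samples satisfies $\E\norm{\hat p-p}_2^2\le k\eta^2/160$ for every distribution on $[-1,1]^k$ with mean $p\in[0,\eta]^k$. Then
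\[
n\ge\frac1{128}\Big(\frac1{\eta^2}+\frac{k^\omega}{\eps\eta}\Big).
\]
\end{lemma}

Both results are proved in Appendix~\ref{app-lower}.

\begin{remark}[Interior Minimizers]
The lemma also shows tightness for two classes with interior minimizers. Take
\[
f(\theta,x)=\frac\zeta2\norm\theta_2^2-\frac L2\sum_{i\le k}x_i\theta_i,\qquad k\le d,\quad \zeta\le\min\{\beta,L/2\},\quad \eta\le\frac\zeta{Lk}.
\]
Then $\theta^*=(Lp/(2\zeta),0)$ has norm at most $1/2$, and $h(\theta)=\frac\zeta2\norm{\theta-\theta^*}_2^2$. So expected excess risk $\tau=L^2k\eta^2/(1280\zeta)$ requires the sample size in Lemma~\ref{lem-mean}.

With $k=d$ and $\zeta=\mu d$, the loss is $\mu$-strongly convex in $\ell_1$. For small $\tau$ we obtain $n\gtrsim L^2/(\mu\tau)+Ld^\omega/(\eps\sqrt{\mu\tau})$. Hence, when $\beta\le L/2$, the rate \eqref{eq-quadratic} is optimal under the hypotheses of \citet{Han} as well.

With $\zeta$ fixed, $0<q<1$ and $\eta=\zeta/(Lk^{1/q})$, we have $\sum_i|\theta_i^*|^q\le1$ and $\tau\asymp k^{1-2/q}$. We obtain $n\gtrsim k^{2/q}+k^{1/2+1/q}/\eps$. Hence both exponents in the second line of Corollary~\ref{cor-sparse} are optimal in high dimension.
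\end{remark}

\section{Conclusions}

Fast private rates on the $\ell_1$ ball exist in arbitrarily high dimension, provided strong convexity is replaced by growth. Their privacy cost is governed by the effective dimension $\min\{d,1+\beta\varrho^2/\tau\}$, and one online algorithm attains them without knowing the growth. We have not determined the sharp logarithmic factors or the optimal dependence on $\beta$ when $\beta\gg L$. Growth around a set of minimizers, rather than a single point, also remains open.

\appendix

\section{Proofs of Section~\ref{sec-prelim}}\label{app-prelim}

\subsection{Proof of Proposition~\ref{prop-obstruction}}

Let $y$ be an interior point, let $\gamma>0$ be small, and let $\sigma$ be uniform on $\{\pm1\}^d$. Smoothness gives $\E F(z+\gamma\sigma_ie_i)\le F(z)+\beta\gamma^2/2$ for each fixed $z$ near $y$. Adding the coordinates one at a time, we get
\[
\E F(y+\gamma\sigma)-F(y)\le d\beta\gamma^2/2.
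\]
Now $\norm{\gamma\sigma}=d\gamma$ and $\E\sigma=0$. Under strong convexity the left side is at least $\mu d^2\gamma^2/2$. Under the growth hypothesis, with $y=\theta^*$, it is at least $\mu d^2\gamma^2$. \qed

\subsection{Proof of Proposition~\ref{prop-sparse}}

Let $\theta$ satisfy \eqref{eq-cone} and put $\Delta=\theta-\theta^*$. Since $|\theta_i|\ge\big||\Delta_i|-|\theta_i^*|\big|$,
\[
\tfrac12\norm\Delta\le\norm\Delta+\norm{\theta^*}-\norm\theta\le2\sum_i\min\{|\Delta_i|,|\theta_i^*|\}\le2\sum_{i:\theta^*_i\ne0}|\Delta_i|^{2/r}|\theta_i^*|^{1-2/r}.
\]
Apply H\"older's inequality with exponents $r$ and $r/(r-1)=2-q$. As $(1-2/r)(2-q)=q$, this gives $\norm\Delta\le4\norm\Delta_2^{2/r}s^{1/(2-q)}$. Hence $\norm\Delta^r\le4^rs^{1/(1-q)}h(\theta)/\nu$. \qed

\section{Proofs of Section~\ref{sec-alg}}\label{app-upper}

\subsection{Proof of Theorem~\ref{thm-privacy}}

The times of the selections are random, so we use the martingale argument for adaptive composition; compare \citet{FZ}.

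Let the \emph{transcript} list, in order of generation, the $dn$ noisy block coordinates and the answers to the selections with $k\le d$. Pad it with constants to length $dn+d$. Later selections are functions of the transcript, and so is the entire output. A prefix of the transcript determines the current time, the iterates so far, and the mechanism that generates the next item.

Fix two streams that differ only at position $i$, and fix a common prefix. The iterates then agree in the two runs. Hence $g_s$ agrees for $s\ne i$, and the two values of $g_i$ differ by at most $2B$ in $\ell_\infty$. By Lemma~\ref{lem-dp}, the absolute conditional log-likelihood ratio of the next item is at most a number $\gamma$ determined by the prefix:
\begin{itemize}
\item $\gamma=\eps_d$ for a coordinate of a block that contains $i$;
\item $\gamma=\eps_k$ for the $k$-th selection, $k\le d$, because its estimated scores have sensitivity $4B/t$;
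\item $\gamma=0$ for every other item.
\end{itemize}
Along every transcript,
\[
\sum\gamma^{1/\omega}\le d\ell\cdot\frac{\bar\eps^{1/\omega}}d+\sum_{k\le d}\frac{\bar\eps^{1/\omega}}k\le2\ell\,\bar\eps^{1/\omega}.
\]
If $\delta=0$, this says $\sum\gamma\le\eps$, and we are done.

If $\delta>0$, it says $\sum\gamma^2\le\Gamma:=\eps^2/(8\ln(e/\delta))$. Let $Z$ be the total log-likelihood ratio. By Lemma~\ref{lem-dp}(iii), the quantity $\exp(\xi Z-\xi(\xi+1)\sum\gamma^2/2)$, evaluated along prefixes, is a supermartingale under the first stream. So $\E e^{\xi Z}\le e^{\xi(\xi+1)\Gamma/2}$. Since $\Gamma\le\eps$, the choice $\xi=\eps/(2\Gamma)$ gives
\[
\mathbb P(Z>\eps)\le\exp(\xi^2\Gamma/2-\xi\eps/2)=\exp\big(-\eps^2/(8\Gamma)\big)\le\delta.
\]
This implies $(\eps,\delta)$-DP. \qed

\subsection{Proof of Proposition~\ref{prop-select}}

The points $\theta_i$ and $\theta_{i-1}$ are determined before $x_i$ is read. The conditional mean of $g_i$ is therefore $i\nabla F(\theta_i)-(i-1)\nabla F(\theta_{i-1})$. These means telescope, so $t(\bar g_t-\nabla F(\theta_t))$ is a martingale. In each coordinate, its increments lie in predictable intervals of length $2B$. Let $\cE$ be the intersection of three events.
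\begin{enumerate}
\item For all $t\le n$, $\norm{\bar g_t-\nabla F(\theta_t)}_\infty\le B\sqrt{2\ell/t}$. By the Azuma--Hoeffding inequality this fails with probability at most $2dne^{-\ell}$.
\item Every Laplace variable has absolute value at most $2B\ell/\eps_d$. This fails with probability at most $dne^{-\ell}$. It implies $\norm{\tilde g_t-\bar g_t}_\infty\le2B\ell^2/(\eps_dt)$ for all $t$.
\item Every selection with $k\le d$ has estimated score within $8B\ell/(\eps_kt)$ of the largest estimated score. By Lemma~\ref{lem-dp}(ii) this fails with probability at most $d(2d+1)e^{-\ell}$.
\end{enumerate}
Since $e^{-\ell}\le(\alpha/(4dn))^2$, the total failure probability is at most $\alpha$.

Candidates have $\norm z\le2$. So an $\ell_\infty$ error $y$ in the gradient changes the difference of two scores by at most $4y$. On $\cE$, for both $k\le d$ and $k>d$, the returned score therefore falls short of the maximum by at most
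\[
8B\sqrt{\ell/t}+\frac{8B\ell^2}{\eps_kt}.
\]
Each term is at most $\lambda/32$, because $t\ge W(k,\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm-instance}}

We work on $\cE$, and the argument is deterministic. Call $w$ \emph{canonical} if $e_i$ and $-e_i$ are never both active. In that case, with $\theta=\theta(w)$, we have $w_{\pm e_i}=(\pm\theta_i)_+$ and $w_0=1-\norm\theta$. We regard the initialization as the end of stage $0$.

\begin{lemma}[End of a Stage]\label{lem-end}
At the end of stage $j\ge0$, the vector $w$ is canonical and $\theta(w)\in\cS(\lambda_j)$.
\end{lemma}

\begin{proof}
For $j=0$ this follows from $h(0)\le L\norm{\theta^*}$ and $\lambda_0\ge L$.

Let $j\ge1$ and $\lambda=\lambda_j$. Let $y$ be the iterate during the selections of the last round, and let $\theta=\theta(w)$ be the final point. Since $\Stop$ was returned, every active atom $a$ satisfies
\[
c_\lambda(a;y)-c_\lambda(b;y)\le\lambda/4+\lambda/16.
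\]
The choice of $b$ gives $c_\lambda(b;y)\le c_\lambda(a';y)+\lambda/16$ for all $a'\in\cA$. Since $\norm{\theta-y}\le2m$, replacing $y$ by $\theta$ changes each cost by at most $2\beta m=\lambda/16$. Consequently
\begin{equation}\label{eq-gap}
c_\lambda(a;\theta)-c_\lambda(a';\theta)\le\lambda/2\qquad\text{for all active $a$ and all $a'\in\cA$}.
\end{equation}
Taking $a'=0$ shows that active atoms have cost at most $\lambda/2$. The costs of $e_i$ and $-e_i$ sum to $2\lambda$, so $w$ is canonical.

Let $w^*$ be the canonical representation of $\theta^*$. Then
\[
\sum_a|w_a-w_a^*|=\norm{\theta-\theta^*}+\big|\norm\theta-\norm{\theta^*}\big|\le2\norm{\theta-\theta^*}.
\]
The positive and negative parts of $w-w^*$ thus have equal mass, at most $\norm{\theta-\theta^*}$. The positive part is supported on active atoms. By \eqref{eq-gap},
\[
\ip{\nabla F(\theta)}{\theta-\theta^*}+\lambda(\norm\theta-\norm{\theta^*})=\sum_a(w_a-w_a^*)\,c_\lambda(a;\theta)\le\frac\lambda2\norm{\theta-\theta^*}.
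\]
By convexity the inner product is at least $h(\theta)$. Hence $\theta\in\cS(\lambda)$.
\end{proof}

\begin{lemma}[Progress within a Stage]\label{lem-stage}
Let $j\ge1$ and $R=R(\lambda_{j-1})$. Stage $j$ starts at most $N_j$ rounds, and its iterates travel a total distance of at most $96$. Each of its iterates $\theta$, including the initial one, satisfies $\norm{\theta-\theta^*}\le4R$ and $h(\theta)\le3\lambda_{j-1}R$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$, so that $R=R(2\lambda)$. Define
\[
\phi(\theta)=h(\theta)+\lambda(\norm\theta-\norm{\theta^*}),\qquad
\Phi(w)=h(\theta(w))+\lambda\Big(\sum_aw_a\norm a-\norm{\theta^*}\Big).
\]
Then $\Phi(w)\ge\phi(\theta(w))$, with equality when $w$ is canonical.

\emph{Range of the potential.} By Lemma~\ref{lem-end}, the stage starts with canonical weights at a point $\theta\in\cS(2\lambda)$. So initially
\[
\Phi=\big[h(\theta)+2\lambda(\norm\theta-\norm{\theta^*})\big]+\lambda(\norm{\theta^*}-\norm\theta)\le2\lambda\norm{\theta-\theta^*}\le2\lambda R.
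\]
If any $\theta\in\cC$ has $\phi(\theta)\le0$, then $\theta\in\cS(\lambda)$, and so $\phi(\theta)\ge-\lambda\norm{\theta-\theta^*}\ge-\lambda R$. Thus $\Phi\ge-\lambda R$ always.

\emph{Decrease in a round.} Every atom chosen in line~\ref{line-away} has score at least $\lambda/4-\lambda/16=3\lambda/16$. A round that moves total mass $u\le m$ moves $\theta(w)$ by at most $2u$. By smoothness, it changes $\Phi$ by at most
\[
-\frac{3\lambda}{16}u+\frac\beta2(2u)^2\le-\frac\lambda8u.
\]
The total mass moved in the stage is therefore at most $24R$, and the distance travelled is at most $48R\le96$. Every round except the last moves mass exactly $m$. So the number of rounds is at most $1+24R/m=N_j$.

\emph{The iterates.} Every iterate of the stage lies on a segment whose endpoints satisfy $\phi\le2\lambda R$. Since $\phi$ is convex, the iterate $\theta$ satisfies $\phi(\theta)\le2\lambda R$ too. If $\norm{\theta-\theta^*}>4R$, then $\phi(\theta)\le\frac\lambda2\norm{\theta-\theta^*}$. This means $\theta\in\cS(\lambda)$, which contradicts $R(\lambda)\le R$. Hence $\norm{\theta-\theta^*}\le4R$, and
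\[
h(\theta)\le\phi(\theta)+\lambda\norm{\theta-\theta^*}\le6\lambda R=3\lambda_{j-1}R.\qedhere
\]
\end{proof}

\begin{lemma}[Number of Selections]\label{lem-count}
Stages $1,\dots,j$ together make at most $K_j$ calls of \textsc{Select}. Moreover, $N_j\le4B/\lambda_j$ and $K_j\le32B/\lambda_j$.
\end{lemma}

\begin{proof}
Consider the first $N\ge1$ rounds. Each has one call in line~\ref{line-first} and at most one final call in line~\ref{line-away}. Every other call makes an active atom inactive. One atom is active initially, and each round activates at most one more. So there are at most $2N+(N+1)\le4N$ calls, and Lemma~\ref{lem-stage} gives the first claim.

Since $R\le2$, we have $N_j\le1+1536\beta/\lambda_j$. This is at most $4B/\lambda_j$, because $B\ge600\beta$ and $B\ge\lambda_j$. Summing the geometric series gives the bound on $K_j$.
\end{proof}

\begin{lemma}[Duration]\label{lem-time}
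If $T_j\le n$, then stage $j$ ends at a time $t_j\le T_j$.
\end{lemma}

\begin{proof}
We use induction, starting from $t_0=1$. Let $j\ge1$ and $s=\lceil W(K_j,\lambda_j)\rceil$. By \eqref{eq-W}, $W$ is nondecreasing in $k$ and $W(k,2\lambda)\le W(k,\lambda)/2$. Hence $t_{j-1}\le T_{j-1}\le s$. Also $s\ge(256B/\lambda_j)^2\ge256^2$. It follows that $N_j\le s/10$ and $s+\lfloor s/2\rfloor\le T_j$.

Suppose that stage $j$ has not ended by time $s+\lfloor s/2\rfloor$. Then the steps taken from the times $t=s,\dots,s+\lfloor s/2\rfloor-1$ all belong to stage $j$. None of them is a waiting step, because $k\le K_j$ throughout the stage. At most $N_j$ of them are the last step of a round. So at least $s/4$ of them have the full length $V/t\ge400/s$. Their total length is at least $100$, which contradicts Lemma~\ref{lem-stage}.
\end{proof}

We can now finish the proof. If $T_j\le t\le n$, then by Lemma~\ref{lem-time} the point $\theta_t$ is an iterate of some stage $i\ge j+1$. Lemma~\ref{lem-stage} and the monotonicity of $R$ give both bounds. Finally, if the $k$-th selection is completed in stage $j$ at time $t$, then $k\le32B/\lambda_j$ and $t\ge(256B/\lambda_j)^2$. So $k\le\sqrt t$. \qed

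\subsection{Proof of Theorem~\ref{thm-growth}}

Every $\theta\in\cS(\lambda)$ satisfies \eqref{eq-cone}. Hence $\mu\norm{\theta-\theta^*}^r\le h(\theta)\le\frac32\lambda\norm{\theta-\theta^*}$, and
\[
R(\lambda)\le\bar R(\lambda):=\min\big\{2,\ (3\lambda/(2\mu))^{1/(r-1)}\big\},
\]
where $\bar R=2$ if $\mu=0$. Since $r\ge2$, the ratio $\bar R(\lambda)/\lambda$ is nonincreasing.

Put $\lambda_*=\tau/(6\varrho)$. We claim that $\bar R(\lambda_*)\le2\varrho$. This is clear if $\varrho=1$. Otherwise $\tau=\mu\varrho^r$, so $3\lambda_*/(2\mu)=\varrho^{r-1}/4$, and the claim follows.

Let $j\ge0$ be the first index with $\lambda_j\le\lambda_*$. For $T_j\le t\le n$, Theorem~\ref{thm-instance} gives $h(\theta_t)\le3\lambda_*\cdot2\varrho=\tau$. It remains to show that \eqref{eq-upper} implies $t\ge T_j$. This is trivial for $j=0$, so let $j\ge1$.

For $i\le j$ we have $\lambda_{i-1}>\lambda_*$, and therefore
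\[
N_i\le1+1536\,\beta\,\frac{2\varrho}{\lambda_*}=1+18432\,\frac{\beta\varrho^2}\tau.
\]
Moreover $1/\lambda_j<12\varrho/\tau$. If $C\ge144$, then \eqref{eq-upper} gives $2^j=\Lambda/\lambda_j\le\sqrt n$, so $j\le\ell$. Thus
\[
\min\{K_j,d\}=O\big(\ell\min\{d,\ 1+\beta\varrho^2/\tau\}\big).
\]
Substitute these bounds and $B\le600\Lambda$ into $T_j=2W(K_j,\lambda_j)$. For a large enough universal $C$, the result is at most the right side of \eqref{eq-upper}. \qed

\section{Proofs of Section~\ref{sec-lower}}\label{app-lower}

\subsection{Proof of Lemma~\ref{lem-mean}}

By projecting, we may assume that $\hat p\in[0,\eta]^k$. Draw the coordinates of $p$ independently from the density $\psi(u)=\frac2\eta\sin^2(\pi u/\eta)$ on $[0,\eta]$. This density vanishes at the endpoints, and $\int(\psi')^2/\psi=4\pi^2/\eta^2$. Given $p$, draw $X_1,\dots,X_n\in\{\pm1\}^k$ with independent coordinates and mean $p$. Put
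\[
s_{ji}=\frac{X_{ji}-p_i}{1-p_i^2},\qquad U_j=\ip{\hat p-p}{s_j},\qquad M=\E\norm{\hat p-p}_2^2\le\frac{k\eta^2}{160}.
\]
Given $p$, the variables $s_{ji}$ are independent and centered. They have variance at most $4/3$ and absolute value at most $2$.

Differentiating the likelihood gives $\sum_j\E[U_j\mid p]=\sum_i\partial_{p_i}\E[\hat p_i\mid p]$. Integration by parts and the Cauchy--Schwarz inequality then yield
\begin{equation}\label{eq-finger}
\sum_j\E U_j=k-\sum_i\E\Big[(\hat p_i-p_i)\frac{\psi'(p_i)}{\psi(p_i)}\Big]\ge k-\sqrt{\frac{4\pi^2kM}{\eta^2}}\ge\frac k2.
\end{equation}

\emph{The sampling term.} By Cauchy--Schwarz, $\sum_j\E U_j\le\sqrt{4nkM/3}$. With \eqref{eq-finger} this gives $n\ge30/\eta^2$.

\emph{The privacy term for $\delta\le1/(8n)$.} Define $U_j'$ like $U_j$, with the same $s_j$, but compute $\hat p$ after replacing $X_j$ by a conditionally independent copy. Then $\E U_j'=0$ and $\E|U_j'|\le\sqrt{4M/3}$. Both variables are bounded in absolute value by $2k\eta\le k$. Integrating the privacy inequality over tail events gives
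\[
\E(U_j)_+\le e^\eps\E(U_j')_++\delta k,\qquad \E(U_j)_-\ge e^{-\eps}\E(U_j')_--\delta k.
\]
Hence
\[
\E U_j\le\sinh(\eps)\,\E|U_j'|+2\delta k\le\eps\eta\sqrt k/5+k/(4n).
\]
With \eqref{eq-finger} this gives $n\ge\sqrt k/(\eps\eta)$.

\emph{The privacy term for $\delta=0$.} If $k<12$, the last bound already gives $n\ge k/(4\eps\eta)$. Let $k\ge12$. By the Gilbert--Varshamov bound, there are at least $e^{k/8}$ vectors $v\in\{0,1\}^k$ at pairwise Hamming distance at least $k/4$. Let a sample equal $v$ with probability $\eta$ and $0$ otherwise. Decode $v$ by finding the mean $\eta v$ nearest to $\hat p$.

A decoding error requires $\norm{\hat p-\eta v}_2^2\ge k\eta^2/16$, which has probability at most $1/10$. With probability at least $3/4$, at most $4\eta n$ samples are nonzero. By group privacy, the all-zero dataset is therefore decoded as $v$ with probability at least $\frac12e^{-4\eps\eta n}$. Summing over $v$ gives $4\eps\eta n\ge k/8-\ln2\ge k/16$, that is, $n\ge k/(64\eps\eta)$.

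Averaging the sampling bound and the relevant privacy bound proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm-lower}}

Let $A=10^{r+1}$, and take $c$ small enough in terms of $r$. We always have $\mu\varrho^r\le\tau$. We also have $\beta\varrho^2/\tau\ge1/c$, because either $\varrho=1$ or $\varrho^2\ge\tau/\mu$. Define
\[
k=\min\Big\{d-1,\ \Big\lfloor\frac{\beta\varrho^2}{2A\tau}\Big\rfloor\Big\},\qquad
\zeta=\frac{Ak\tau}{\varrho^2},\qquad
\eta=\frac{8\zeta\varrho}{Lk}=\frac{8A\tau}{L\varrho}.
\]
For $c\le1/(16A)$ these satisfy
\begin{equation}\label{eq-params}
k\ge1,\qquad k\ge\frac1{8A}\min\Big\{d,\ 1+\frac{\beta\varrho^2}\tau\Big\},\qquad\zeta\le\frac\beta2,\qquad\eta\le8Ac\le\frac12.
\end{equation}

\emph{The instances.} For $\theta\in\cC$ write $y=(\theta_1,\dots,\theta_k)$, $S=\sum_{i\le k}\theta_i$ and $\sigma=1-S-\theta_{k+1}\ge0$. For $x\in[-1,1]^k$ define
\[
f(\theta,x)=\frac L8\sigma+\frac\zeta2\norm y_2^2-\frac L8\ip xy+10^r\mu\,(S-\varrho)_+^r.
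\]
This loss is convex. Choose $c$ so that $r^210^r\mu\le\beta/4$. On $\cC$, the gradient then has $\ell_\infty$ norm at most $L/4+\zeta+r10^r\mu\le L$. The smoothness constant is at most $\zeta+r(r-1)10^r\mu\le\beta$.

The family consists of all distributions on $[-1,1]^k$ with mean $p\in[0,\eta]^k$. Put $u=Lp/(8\zeta)\in[0,\varrho/k]^k$ and
\[
\theta^*=\Big(u,\ 1-\sum_iu_i,\ 0,\dots,0\Big)\in\cC.
\]
Completing the square gives
\begin{equation}\label{eq-hard}
F(\theta)-F(\theta^*)=\frac L8\sigma+\frac\zeta2\norm{y-u}_2^2+10^r\mu\,(S-\varrho)_+^r.
\end{equation}
All three terms are nonnegative on $\cC$, so $\theta^*$ is a minimizer.

\emph{Growth.} Let $Y=\norm{y-u}$. The constraint $\norm\theta\le1$ says that
\[
2\sum_{i\le k+1}(\theta_i)_-+\sum_{i>k+1}|\theta_i|\le\sigma.
\]
Also $|\theta_{k+1}-\theta_{k+1}^*|\le\sigma+Y$. Therefore
\[
\norm{\theta-\theta^*}\le2\sigma+2Y,\qquad Y\le\norm y+\varrho\le S+\sigma+\varrho.
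\]
In each of three cases, one term of \eqref{eq-hard} is at least $\mu\norm{\theta-\theta^*}^r$.

\textbf{Case 1: $\sigma\ge Y/4$.} Then $\norm{\theta-\theta^*}\le\min\{2,10\sigma\}$. So $\mu\norm{\theta-\theta^*}^r\le10\cdot2^{r-1}\mu\sigma\le L\sigma/8$ for small $c$.

\textbf{Case 2: $\sigma<Y/4$ and $Y\ge4\varrho$.} Then $\norm{\theta-\theta^*}\le5Y/2$ and $S-\varrho\ge Y-\sigma-2\varrho\ge Y/4$. The third term of \eqref{eq-hard} is at least $\mu(5Y/2)^r$.

\textbf{Case 3: $\sigma<Y/4$ and $Y<4\varrho$.} Then $\norm{\theta-\theta^*}\le5Y/2\le10\varrho$. Using $\mu\varrho^r\le\tau$,
\[
\mu\norm{\theta-\theta^*}^r\le\mu(10\varrho)^{r-2}\Big(\frac{5Y}2\Big)^2\le\frac{10^r\tau Y^2}{16\varrho^2}\le\frac{\zeta Y^2}{2k}\le\frac\zeta2\norm{y-u}_2^2.
\]

\emph{Reduction to mean estimation.} Suppose that $\E h(\hat\theta)\le\tau$ on the whole family. Let $\hat y$ be the first $k$ coordinates of $\hat\theta$, and put $\hat p=8\zeta\hat y/L$. This estimator is $(\eps,\delta)$-DP, and by \eqref{eq-hard},
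\[
\E\norm{\hat p-p}_2^2\le\Big(\frac{8\zeta}L\Big)^2\frac{2\tau}\zeta=\frac2A\,k\eta^2\le\frac{k\eta^2}{160}.
\]
Lemma~\ref{lem-mean} now gives
\[
n\ge\frac1{128}\bigg(\Big(\frac{L\varrho}{8A\tau}\Big)^2+\frac{L\varrho\,k^\omega}{8A\eps\tau}\bigg).
\]
The theorem follows from \eqref{eq-params}, after decreasing $c$ if necessary. \qed

\end{document}
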